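# How Much Slack Must a Noisy Audit Concede? Repeats, Rounds, and the Price of a Value License

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening surrogate is licensed by measuring a sample of its picks and reporting a floor that all but a fraction $\rho$ of future picks will reach. Noisy measurements force the floor down by some slack. Ma and Zhao showed that averaging $r$ readings per pick, under unknown $\sigma$-sub-Gaussian noise, needs slack of order $\sigma\sqrt{\ln(1/\rho)/r}$. They left the optimal design open.

We determine the optimal slack, up to absolute constants, for every $r$ and every number $T\gtrsim1/\rho$ of audited picks. Averaging is optimal exactly when $r=O(\ln(1/\rho))$ or $T$ is polynomial in $1/\rho$. With enough picks the slack falls to $\sigma\ln(1/\rho)/r$ and no further. Measured against a floor that the picks never violate, it falls to $\sigma\ln^2(1/\rho)/r^2$.

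We also find leading constants. Between the averaging and saturated regimes, the optimal slack is
$$\Big(\frac2\pi+o(1)\Big)\frac{\sigma\ln(1/\rho)}{\sqrt{r\ln T}},$$
whether the noise is unknown or known to be Gaussian. For pass/fail oracles we obtain the whole transition to saturation, which occurs at $T=4^{r+o(r)}$.

## 1 Introduction

An assay, a training run and a pass/fail test all return the value of a design with error. Often they can be repeated only a limited number of times on one design, because a sample is consumed or a panel of raters is fixed. An audit then has two resources that cannot be freely exchanged: the number $T$ of designs examined, and the number $r$ of readings taken on each.

Ma and Zhao [1] license a surrogate by auditing its *champions*, the candidates it selects from independent pools. Their noisy-oracle license (SI Section S7.3) lowers an order statistic of the readings by $\sigma\sqrt{2\ln(1/\rho)}$, and averaging divides this slack by $\sqrt r$. The second half of their fourth open problem asks for the noise-optimal design.

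Three questions are involved. The first concerns *repeats*: is $1/\sqrt r$ the best return on them when the noise law is unknown? The second concerns *rounds*: how far can more champions replace more readings? The third concerns *constants*: what is the exact price, and does knowing the noise lower it?

We answer these questions with matching lower bounds and audits. Work on estimating populations of parameters [2–4] shows that moment methods can beat averaging in Wasserstein distance. Converting those results into a license loses a factor $1/\rho$. We show that the true dependence is logarithmic, and we compute its coefficient. Section 2 states the results and Section 3 discusses their consequences. The Supporting Information (SI) contains all proofs and the comparison with earlier work.

## 2 Theoretical Framework

### 2.1 Setting and Definitions

Each round produces an independent champion with true value $Y\in\mathbb R$. Its readings are $X_i=Y+\eta_i$. Given the champion, the $\eta_i$ are independent, mean-zero and $\sigma$-sub-Gaussian. The scale $\sigma$ is known. The law of $Y$ is unknown, and so is the noise law, which may differ between champions.

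An *audit* examines at most $T$ champions and takes at most $r$ readings of each. It may be adaptive and randomized. From the readings it reports a floor $\hat v$.

Write $q_p=\sup\{v:\mathrm P(Y<v)\le p\}$. Fix a license level $0<\rho\le1/4$ and a reference level $0\le\rho_0\le\rho/4$. An audit has *slack* $\gamma$ if, on every instance,
$$\mathrm P\big(q_{\rho_0}-\gamma\le\hat v\le q_\rho\big)\ge0.9 .$$
The right inequality says that the license is valid. The left one limits how much value it gives away. Let $\gamma^\star$ be the infimum of achievable slacks. A median of $O(\log(1/\delta))$ independent audits raises the confidence to $1-\delta$.

The choice $\rho_0=\rho/4$ corresponds to [1], where the audited and licensed rates differ by a constant factor. The choice $\rho_0=0$ compares $\hat v$ with a floor that champions never violate.

Throughout, $T\ge C_0/\rho$ for a large absolute constant $C_0$, and
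$$L=\ln\frac1\rho,\qquad \Lambda=\ln\frac1{\rho_0}\in(L,\infty],\qquad k=\min\{\max(r,L),\ \ln T\}.$$
In particular $k\ge L$. In this notation averaging has slack $O(\sigma\sqrt{L/r})$.

### 2.2 The Optimal Slack at Every Budget

**Theorem 1 (the slack law; SI Sections S2–S3).** *Up to absolute constant factors,*
$$\gamma^\star\ \asymp\ \frac{\sigma L^2}{\min(\Lambda,k)\,\sqrt{rk}}. \tag{1}$$

The main cases are as follows.

| Budget | $\rho_0=\rho/4$ | $\rho_0=0$ |
|---|---|---|
| $r=O(L)$ or $\ln T=O(L)$ | $\sigma\sqrt{L/r}$ | $\sigma\sqrt{L/r}$ |
| $L\le\ln T\le r$ | $\sigma L/\sqrt{r\ln T}$ | $\sigma L^2/\sqrt{r\ln^3T}$ |
| $L\le r\le\ln T$ | $\sigma L/r$ | $\sigma L^2/r^2$ |

The gain over averaging comes from multiplying readings. A product of $j$ distinct readings is unbiased for $Y^j$ under any noise law. Such products let an audit estimate $\mathbb E\,\psi(Y)$ for every bounded function $\psi$ whose frequencies are at most about $\sqrt{rk}/\sigma$. The slack is then set by how quickly such a function can rise from nearly zero.

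### 2.3 The Leading Constants Lie on a Cycloid

For sharp statements we consider limits in which
$$\rho\to0,\qquad \frac L\Lambda\to\frac{\theta+\sin\theta}{\pi}\quad\text{for some }\theta\in(0,\pi]. \tag{2}$$
Put $A_\theta=(1-\cos\theta)/\pi$. If $\rho/\rho_0$ stays bounded, then $\theta=\pi$ and $A_\theta=2/\pi$.

**Theorem 2 (exact price under unknown noise; SI Sections S2–S3).**

*(a) If $\rho\to0$ and $\ln T\sim L$, then $\gamma^\star\sim\sigma\sqrt{2L/r}$.*

*(b) If (2) holds, $L=o(\ln T)$ and $\ln T=o(r)$, then*
$$\gamma^\star\sim A_\theta\,\frac{\sigma\Lambda}{\sqrt{r\ln T}} .$$

*Both lower bounds hold even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

Part (a) rests on a classical sparse-mixture calculation [5]. It shows that the expression in [1] is the right one at their number of rounds. Part (b) shows that, in its regime, ignorance of the noise law costs nothing to first order.

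For a pass/fail oracle we can follow the constant all the way to saturation. Let $\gamma^\star_{\rm bin}$ be the optimal slack when readings are known to be $\mathrm{Bernoulli}(Y)$. Define
$$h(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x),$$
which increases from $0$ to $\ln4$ on $[0,1]$.

**Theorem 3 (exact price for pass/fail oracles; SI Section S4).** *Suppose (2) holds, $L=o(r)$, and $(\ln T)/r\to a\in(0,\infty]$. Define $x_a\in(0,1]$ by $h(x_a)=\min(a,\ln4)$. Then*
$$\gamma^\star_{\rm bin}\sim\frac{A_\theta\,\Lambda}{2x_a\,r}.$$

For $\rho_0=\rho/4$ and $T\ge4^r$, the optimal slack is therefore asymptotic to $\ln(1/\rho)/(\pi r)$. Any base smaller than $4$ gives a strictly worse constant.

## 3 Discussion

**Rounds are an expensive substitute for repeats.** Take $\rho_0=\rho/4$ and $r\ge L$. By (1), no number of rounds achieves slack below $c\sigma L/r$. For a target $\gamma$ between $C\sigma L/r$ and $c\sigma\sqrt{L/r}$, the necessary and sufficient number of rounds satisfies
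$$\ln T\asymp\frac{\sigma^2L^2}{r\gamma^2}.$$
Beating averaging by a large factor $F$, when this is possible, takes $\rho^{-\Theta(F^2)}$ rounds.

**Averaging is optimal when only the product $rT$ is limited.** Suppose $rT\le Q$. Since $k\le\ln T$, and $T/\ln^3T$ increases for $T\ge C_0/\rho$, formula (1) gives
$$\gamma^\star\ \ge\ c\,\sigma L^2\sqrt{\frac{T}{Q\ln^3T}}\ \ge\ c'\sigma\sqrt{\frac{L}{\rho Q}} .$$
Averaging over $\lceil C_0/\rho\rceil$ champions attains this order. The better audits matter when repeats are capped and champions are plentiful.

## 4 Conclusions

The slack obtained in [1] is of optimal order at its stated number of rounds, and at any polynomial number of rounds. Its dependence on $r$ can nevertheless be improved, from $r^{-1/2}$ to $r^{-1}$, or to $r^{-2}$ against a hard floor. Theorem 1 gives the number of rounds that each improvement requires and shows that none beyond these is possible.

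---

# Supporting Information

## S1 Notation and Known Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\mathcal B_\omega$ be the space of entire functions of exponential type at most $\omega$ that are bounded on $\mathbb R$, and write $\|\psi\|=\sup_{\mathbb R}|\psi|$. Let $\mathsf T_j$ be the $j$th Chebyshev polynomial, and let $\operatorname{sinc}x=(\sin x)/x$.

Define the increasing bijection $U:[0,1]\to[0,\pi/2]$ by
$$U(x)=\int_0^x\sqrt{\frac{1-y}{y}}\,dy .$$
It satisfies
$$U(x)\le2\sqrt x,\qquad U\big(\sin^2(\theta/2)\big)=\frac{\theta+\sin\theta}2. \tag{S1}$$

**Proposition S1 (Phragmén–Lindelöf and Bernstein [6]).** *If $\psi\in\mathcal B_\omega$, then $|\psi(z)|\le\|\psi\|e^{\omega|\operatorname{Im}z|}$ and $\|\psi^{(j)}\|\le\omega^j\|\psi\|$.*

**Proposition S2 (Chebyshev [7]).** *If $\deg P\le K$ and $g\ge0$, then*
$$|P(-g)|\le \mathsf T_K(1+2g)\max_{[0,1]}|P|\le e^{2K\sqrt g}\max_{[0,1]}|P| .$$

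**Proposition S3 (Le Cam's two-point argument).** *Suppose one instance has $\mathrm P(Y<0)\le\rho_0$ and another has $\mathrm P(Y\le-\gamma)>\rho$. If the laws of their full $T\times r$ tables of readings are at total variation distance less than $0.8$, then $\gamma^\star\ge\gamma$.*

*Proof.* Every audit is a randomized function of the table. An audit with slack below $\gamma$ reports $\hat v>-\gamma$ with probability at least $0.9$ on the first instance and at most $0.1$ on the second. ∎

**Proposition S4 (averaging; a variant of the audit of [1]).** *With $T\ge C_0/\rho$ rounds, the slack*
$$\gamma_0=\frac{\sigma}{\sqrt r}\big(\sqrt{2L}+5\big)$$
*is achievable with success probability $0.99$.*

*Proof.* Let $\bar X$ be a champion's mean reading. Put $g_0=\sigma\sqrt{2\ln(16/\rho)/r}$ and $g_1=\sigma\sqrt{2\ln(16)/r}$. Then
$$\mathrm P(\bar X<q_{\rho_0}-g_0)\le\tfrac5{16}\rho,\qquad \mathrm P(\bar X\le q_\rho+g_1)\ge\tfrac{15}{16}\rho .$$
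By Chebyshev's inequality, the $\lceil\rho T/2\rceil$-th smallest mean lies in $[q_{\rho_0}-g_0,\,q_\rho+g_1]$ except with probability $O(1/(\rho T))$. Report this order statistic minus $g_1$, and note that $g_0+g_1\le\gamma_0$. ∎

## S2 Lower Bounds for Every Audit Design

### S2.1 Hiding an Atom below the Floor

The first lemma replaces an atom at $-t$ by a signed measure that lies almost entirely on $[0,\infty)$. No function in $\mathcal B_1$ detects the replacement.

**Lemma S5 (sweeping an atom).** *Let $0<t<b$. There is a real signed measure $\tau$ on $\mathbb R$ with $|\tau|(\mathbb R)\le1$ and $|\tau|((-\infty,0))\le e^{-\pi b/2}$ such that*
$$\int\psi\,d\tau=e^{-bU(t/b)}\,\psi(-t)\qquad\text{for all }\psi\in\mathcal B_1 .$$

*Proof.* *Step 1 (a bounded holomorphic function).* On the half-plane $\operatorname{Re}\zeta>0$ put
$$z(\zeta)=-\frac b{1+\zeta^2},\qquad \Phi(\zeta)=b\arctan\frac1\zeta+\frac{b\zeta}{1+\zeta^2}.$$
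The arctangent has real part in $(0,\pi/2)$. Also,
$$\frac{b\zeta}{1+\zeta^2}\pm iz=\frac b{\zeta\pm i}$$
has positive real part. Hence $\operatorname{Re}\Phi\ge|\operatorname{Im}z|$. By Proposition S1, the function $H(\zeta)=\psi(z(\zeta))e^{-\Phi(\zeta)}$ is bounded and holomorphic.

*Step 2 (boundary values).* Let $\zeta=iy$. If $|y|>1$, then $z>0$ and $\operatorname{Re}\Phi=0$. If $0<|y|<1$, then $z<-b$ and $\operatorname{Re}\Phi=\pi b/2$.

*Step 3 (Poisson's formula).* At $\zeta_0=\sqrt{(b-t)/t}$ we have $z=-t$. Writing $\zeta_0=\cot(\vartheta/2)$ and using (S1) gives $\Phi(\zeta_0)=bU(t/b)$. Since $H$ is bounded,
$$H(\zeta_0)=\int_{\mathbb R}\psi(z(iy))\,e^{-\Phi(iy)}\frac{\zeta_0\,dy}{\pi(\zeta_0^2+y^2)} .$$
Let $\tau$ be the image, under $y\mapsto z(iy)$, of the measure multiplying $\psi$ in this integral. Replacing $y$ by $-y$ preserves $z$ and conjugates $\Phi$, so $\tau$ is real. Step 2 gives both bounds on $|\tau|$. ∎

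For $\rho_0>0$, define $b$ and $t_*\in(0,b)$ by
$$\pi b/2=\Lambda+\ln4,\qquad bU(t_*/b)=L-\ln2 .$$
Let $\ell=\lceil\pi b/2\rceil$. By (S1),
$$t_*\ge cL^2/\Lambda,\qquad\text{and}\qquad t_*\sim A_\theta\Lambda\ \text{ under (2)}. \tag{S2}$$

Call two probability laws $(\mu_0,\mu_1)$ a *$g$-pair* if $\mu_0((-\infty,0))\le\rho_0/2$ and $\mu_1(\{-g\})\ge2\rho$.

**Lemma S6 (confusable laws).**

*(i) If $\rho_0>0$, there is a $t_*$-pair whose characteristic functions agree on $[-1,1]$.*

*(ii) If $\rho_0>0$ and $K\ge1$ is an integer, there is a $g$-pair on $[-1,1]$ with equal moments up to order $K$, where $g=\sin\big(t_*/(K+\ell)\big)$.*

*(iii) For any $\rho_0\ge0$ and integer $K\ge L$, the conclusion of (ii) holds with $g=(L-\ln2)^2/(4K^2)$.*

*Proof.* Suppose $|\tau|(\mathbb R)\le1$, $|\tau|((-\infty,0))\le\rho_0/2$, and $\int\psi\,d\tau=2\rho\,\psi(-g)$ on a class of functions containing the constants. Put $m=1-\tau_+(\mathbb R)$. Then
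$$\mu_0=\tau_++m\delta_0,\qquad\mu_1=\tau_-+2\rho\,\delta_{-g}+m\delta_0$$
form a $g$-pair with equal integrals on that class. It remains to supply $\tau$ in each case.

(i) Use Lemma S5 with $t=t_*$. The functions $e^{i\xi x}$ with $|\xi|\le1$ belong to $\mathcal B_1$.

(ii) Let $\omega=K+\ell$. If $\deg P\le K$, then
$$\psi(x)=P\big(\sin(x/\omega)\big)\operatorname{sinc}^\ell\big((x+t_*)/\omega\big)$$
belongs to $\mathcal B_1$, and $\psi(-t_*)=P(-g)$. Multiply the measure from (i) by the sinc factor and take its image under $x\mapsto\sin(x/\omega)$. The image of $x$ is negative only if $x<0$ or $x>\pi\omega$. The total variation on $[-1,0)$ is therefore at most $e^{-\pi b/2}+\pi^{-\ell}\le\rho_0/2$.

(iii) By Proposition S2, the functional $P\mapsto2\rho P(-g)$ has norm at most $1$ on the polynomials of degree at most $K$ in $C[0,1]$. The Hahn–Banach and Riesz theorems give $\tau$ on $[0,1]$. ∎

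### S2.2 The Lower Bound in Theorem 1

*Step 1 (the laws).* Take $K=\lceil2k\rceil$. Use Lemma S6(iii) if $\Lambda\ge k$. Otherwise use Lemma S6(ii), noting that $t_*<K+\ell\le Ck$. In both cases we obtain a $g$-pair with
$$g\ge\frac{cL^2}{k\min(\Lambda,k)} .$$

*Step 2 (the noise).* Let $m=\lceil L/r\rceil$ and $n=mr$, so that $k\le n\le2\max(r,L)$. Put $W=e^{-3/2}\sqrt{k/n}$.

A champion has a hidden parameter $x$ drawn from $\mu_0$ or $\mu_1$. Each of its readings is $\sigma/\sqrt m$ times a sum of $m$ fresh independent signs with mean $Wx$. The noise is $\sigma$-sub-Gaussian by Hoeffding's lemma, and the true value is
$$Y=e^{-3/2}\sigma\sqrt{k/r}\;x .$$

*Step 3 (indistinguishability).* One round is a function of $n$ signs $B_i$. Given $x$, their density relative to the uniform law is $\prod_i(1+WxB_i)$. Products of distinct signs are orthonormal, and the first $K$ moments of $x$ agree. The squared $L^2$ distance between the two mixture densities is thus at most
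$$\sum_{K<j\le n}\binom nj4W^{2j}\le4\sum_{K<j\le n}\Big(\frac{enW^2}j\Big)^j\le4\sum_{K<j\le n}e^{-2j}.$$
If $k=\max(r,L)$, the sum is empty. Otherwise $k=\ln T$ and the bound is at most $5T^{-4}$. The full tables are then within total variation distance $2/T<0.8$.

Proposition S3 gives $\gamma^\star\ge e^{-3/2}\sigma\sqrt{k/r}\,g$, as required. ∎

### S2.3 The Lower Bounds in Theorem 2

Take Gaussian noise. The mean reading is sufficient, and we rescale so that its noise variance $\sigma^2/r$ equals $1$. Let $\varphi$ be the standard normal density, and fix $\epsilon\in(0,1)$.

*Part (a).* Compare the value laws $\delta_0$ and $(1-2\rho)\delta_0+2\rho\delta_{-\gamma}$, where $\gamma=(1-\epsilon)\sqrt{2L}$. The one-round likelihood ratio is $1+Z$, with $Z=2\rho(e^{-\gamma X-\gamma^2/2}-1)$ and $X\sim\varphi$. Since $(\sqrt{1+Z}-1)^2\le\min(Z^2,|Z|)\le|Z|^{1+\epsilon}$, the squared Hellinger distance is at most
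$$(2\rho)^{1+\epsilon}\big(1+e^{\epsilon(1+\epsilon)\gamma^2/2}\big)\le8\rho^{1+\epsilon^2}=o(1/T).$$
Apply Proposition S3 and let $\epsilon\to0$.

*Part (b), Step 1 (the laws).* Put $\omega^2=(1+\epsilon)\ln T$. Shrink the pair of Lemma S6(i) by the factor $\omega$, so that its characteristic functions agree on $[-\omega,\omega]$. Let $w$ be the standard Cauchy density and let $u=\frac12(\mu_0+\mu_1)*w$. Use the value laws
$$\nu_i=(1-\rho_0/2)\mu_i+(\rho_0/2)\,u .$$
Then $\nu_0((-\infty,0))\le\rho_0$ and $\nu_1(\{-t_*/\omega\})>\rho$. Since $w*\varphi\ge cw$, the observed densities $p_i=\nu_i*\varphi$ satisfy $p_i\ge c\rho_0u$.

*Step 2 (only high frequencies differ).* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define $R$ by its Fourier transform,
$$\hat R(\xi)=e^{-\xi^2/2}\chi(|\xi|-\omega).$$
Then $(\mu_0-\mu_1)*\varphi=(\mu_0-\mu_1)*R$. Moreover $|R|\le C\beta w$, where
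$$\beta=\|\hat R\|_1+\|\hat R''\|_1\le e^{-(1-o(1))\omega^2/2}.$$
Hence $|p_0-p_1|\le C\beta u$.

*Step 3 (conclusion).* Since $\Lambda=o(\ln T)$,
$$\int\frac{(p_1-p_0)^2}{p_0}\le\frac{C\beta^2}{\rho_0}=o(1/T).$$
The total variation distance between the $T$-fold products therefore tends to zero. Proposition S3 gives $\gamma^\star\ge t_*/\omega$. Use (S2), undo the rescaling, and let $\epsilon\to0$. ∎

## S3 Audits That Attain the Bounds

### S3.1 Separating Functions

Assume $\rho_0>0$. A *separator of width $t$* is a function $\psi\in\mathcal B_1$ with $0\le\psi\le1$ on $\mathbb R$ such that
$$\psi\le\rho_0\ \text{ on }[0,\infty),\qquad\psi\ge3\rho_0/\rho\ \text{ on }(-\infty,-t].$$

**Lemma S7 (narrow separators).** *There is a separator of width $CL^2/\Lambda$. Under (2) there is one of width $(A_\theta+o(1))\Lambda$.*

*Proof.* *Step 1 (construction).* In this proof $b$ is a large parameter, chosen in Step 5. Let $m=\lceil\sqrt b\rceil$, and set
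$$a(\xi)=(1-\xi^2)^m\exp\Big(\frac{ib}2\log\frac{1+\xi}{1-\xi}\Big),\qquad F(x)=\int_{-1}^1a(\xi)e^{ix\xi}\,d\xi .$$
Up to a constant and a power of $x$, this is a regular Coulomb wave function [8]. We derive the properties that we need.

Since $a(-\xi)=\overline{a(\xi)}$, the function $F$ is real on $\mathbb R$. By Plancherel's theorem, $Z=\int F^2$ lies in $[c/\sqrt m,\,4\pi]$. Define
$$\psi_b(x)=\frac1Z\int_{x/2}^\infty F(y)^2\,dy .$$
It belongs to $\mathcal B_1$ and decreases from $1$ to $0$. We will use
$$a'=\frac{ib-2m\xi}{1-\xi^2}\,a,\qquad xF(x)=i\int_{-1}^1a'(\xi)e^{ix\xi}\,d\xi. \tag{S3}$$

*Step 2 (the right tail).* Let $x\ge0$. In the integrals for $F(x)$ and $xF(x)$, move the path to the arc in the upper half-plane on which
$$\arg\frac{1+\xi}{1-\xi}=\pi-\frac1b .$$
This is a circular arc through $\pm1$ of radius $1/\sin(1/b)\le2b$. On it, $|e^{ix\xi}|\le1$, and the exponential factor of $a$ has modulus $e^{-\pi b/2+1/2}$. The polynomial factors and the arc length contribute at most $b^{Cm}$. Thus $|F(x)|\le b^{Cm}e^{-\pi b/2}/(1+x)$, and
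$$\ln\psi_b(0)\le-\pi b+C\sqrt b\ln b. \tag{S4}$$

*Step 3 (the bulk lies near $-b$).* By (S3),
$$ia'+ba=-a\,\frac{2im\xi+b\xi^2}{1-\xi^2}.$$
Plancherel's theorem and $1-\xi^2\le e^{-\xi^2}$ give
$$\frac1Z\int(x+b)^2F^2\,dx=\frac{2\pi}Z\int_{-1}^1(4m^2\xi^2+b^2\xi^4)(1-\xi^2)^{2m-2}\,d\xi\le C\Big(m+\frac{b^2}{m^2}\Big)\le Cb .$$
By Markov's inequality,
$$\psi_b(-2b-C\sqrt b)\ge3/4. \tag{S5}$$

*Step 4 (growth between $0$ and $-b$).* Let $p=m+1$ and $g(s)=F(-s)$. Integrating the identity $((1-\xi^2)a)'=(ib-2p\xi)a$ against $e^{-is\xi}$ gives
$$sg''+2pg'=(b-s)g .$$
The beta integral and the formula $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ give, for large $b$,
$$g(0)=\frac{2^{2m+1}|\Gamma(m+1+ib/2)|^2}{(2m+1)!}\ge\frac{2^{2m+1}m!^2}{(2m+1)!}\,\pi b\,e^{-\pi b/2}\ge e^{-\pi b/2}.$$
Since $(s^{2p}g')'=s^{2p-1}(b-s)g$, the function $g$ is positive and increasing on $[0,b]$.

Put $V=(b-s)/s$ and $w=g'/g+p/s$. The differential equation becomes
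$$w'=V-w^2+p(p-1)/s^2 .$$
Near $s=0$ we have $w>\sqrt V$. At a first point of equality in $(0,b)$ we would have $w'>0>(\sqrt V)'$, which is impossible. Hence $w>\sqrt V$ throughout $(0,b)$. Integrating from $1$ to $s\in[1,b-1]$ gives
$$\ln g(s)\ge-\pi b/2+bU(s/b)-C\sqrt b\ln b .$$
Since $\psi_b(-2s-2)\ge g(s)^2/(4\pi)$, it follows that
$$\ln\psi_b(-2s-2)\ge-\pi b+2bU(s/b)-C\sqrt b\ln b. \tag{S6}$$

*Step 5 (choice of $b$).* By (S4), we can choose $b=\Lambda/\pi+O(\sqrt\Lambda\ln\Lambda)$ with $\psi_b(0)\le\rho_0$. By (S5), $\psi_b$ is then a separator of width $2\Lambda/\pi+O(\sqrt\Lambda\ln\Lambda)$. This proves the first claim when $\Lambda\le12L$, and the second when $\theta=\pi$.

If $\theta<\pi$, fix $x\in(\sin^2(\theta/2),1)$ and put $s=xb$ in (S6). By (S1), $\frac2\pi U(x)>\lim L/\Lambda$. The right side of (S6) therefore eventually exceeds $-\Lambda+L+\ln3$. This gives width $(2x/\pi+o(1))\Lambda$. Now let $x$ decrease to $\sin^2(\theta/2)$.

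*Step 6 (the case $\Lambda>12L$).* Take instead $m=\lfloor\Lambda/3\rfloor\ge3L$, and set
$$S(x)=1-\frac2\pi\int_0^x\operatorname{sinc}^2y\,dy,\qquad\psi(x)=\rho_0\,\mathsf T_m\big(S(x/(4m))\big)^2 .$$
The function $S$ has type $2$, decreases from $2$ to $0$, and has $S(0)=1$. Hence $\psi\in\mathcal B_1$, $0\le\psi\le\rho_016^m\le1$, and $\psi\le\rho_0$ on $[0,\infty)$.

For $0\le y\le1$ we have $S(-y)\ge1+4y/9$ and $\mathsf T_m(1+y)\ge\frac12e^{m\sqrt y}$. Take $t=25L^2/m\le4m$. On $(-\infty,-t]$,
$$\psi\ge\tfrac14\rho_0e^{2\sqrt{mt}/3}=\tfrac14\rho_0e^{10L/3}\ge3\rho_0/\rho .$$
So $\psi$ is a separator of width $O(L^2/\Lambda)$. ∎

### S3.2 From a Separator to a License

**Lemma S8 (the audit).** *Suppose a separator of width $t$ exists. Suppose also that, for each real $\psi\in\mathcal B_\omega$ with $\|\psi\|\le1$, one round gives an estimator of $\psi(Y)$ with absolute bias at most $\rho_0/4$ and second moment at most $V$, for every champion, where $V\ge1$. If $0<\epsilon\le1$ and*
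$$T\ge C\Big(1+\frac{\gamma_0\,\omega}{\epsilon t}\Big)\frac V{\rho_0^2},$$
*then slack $(1+\epsilon)t/\omega$ is achievable.*

*Proof.* Spend half the rounds on Proposition S4. With probability at least $0.99$, this gives $v_0\in[q_{\rho_0}-\gamma_0,\,q_\rho]$. Lay a grid of spacing $\epsilon t/\omega$ on $[v_0,v_0+\gamma_0]$, starting at $v_0$.

Let $\psi$ be the separator. For each grid point $v$, put $\psi_v(y)=\psi(\omega(y-v)-t)$. Then
$$v>q_\rho\ \Rightarrow\ \mathbb E\psi_v(Y)\ge3\rho_0,\qquad v\le q_{\rho_0}-t/\omega\ \Rightarrow\ \mathbb E\psi_v(Y)\le2\rho_0 .$$
Average the estimator of $\psi_v(Y)$ over the remaining rounds, and pass $v$ if the average is below $2.5\rho_0$.

By Chebyshev's inequality and a union bound over the grid, all these averages are within $\rho_0/5$ of their means with probability at least $0.99$. On that event no point above $q_\rho$ passes, and every point at or below $q_{\rho_0}-t/\omega$ passes. Report the largest passing point, or $v_0$ if none passes. ∎

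### S3.3 Estimation without Knowing the Noise

**Lemma S9 (product estimator).** *For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ with the following property. Let $\kappa=\omega^2\sigma^2/r$ satisfy $1\le\kappa\le c_\epsilon r$, and let $\psi\in\mathcal B_\omega$ be real with $\|\psi\|\le1$. There is a function $G$ of $r$ readings such that, for every value $y$ and every admissible noise law,*
$$|\mathbb EG-\psi(y)|\le2e^{-r/2},\qquad\mathbb EG^2\le8e^{(1+\epsilon)\kappa}.$$

*Proof.* *Step 1 (definition).* Put $\beta=\epsilon/8$. Let $y_0$ be the mean of $r_0=\lceil\beta r\rceil$ readings. Call the other readings $X_1,\dots,X_n$. For small $c_\epsilon$, the number $r$ is large and $n\ge(1-2\beta)r$.

Let $P$ be the Taylor polynomial of $\psi$ at $y_0$, of degree $n$. Define
$$G=\sum_{j=0}^n\frac{P^{(j)}(y_0)}{j!}\binom nj^{-1}\sum_{|J|=j}\ \prod_{i\in J}(X_i-y_0).$$

*Step 2 (recentering).* The function $G$ is symmetric and affine in each $X_i$. It equals $P(x)$ when every $X_i$ equals $x$. These properties determine it, because it is a linear combination of elementary symmetric polynomials. The same formula therefore holds with the same $P$ and with $y$ in place of $y_0$.

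Distinct products of the errors $X_i-y$ are orthogonal. Writing $(n)_j=n!/(n-j)!$, we get
$$\mathbb E[G\mid y_0]=P(y),\qquad\mathbb E[G^2\mid y_0]\le\sum_{j=0}^n\frac{P^{(j)}(y)^2\sigma^{2j}}{j!\,(n)_j}.$$

*Step 3 (Taylor remainders).* Put $D=\omega|y-y_0|$, $v=\omega^2\sigma^2/r_0$ and $w=\omega^2\sigma^2/n$. With $l=n+1-j$, Proposition S1 gives
$$|P^{(j)}(y)-\psi^{(j)}(y)|\le\omega^jD^l/l! .$$
Integrating the sub-Gaussian tail of $D$ gives $\mathbb ED^{2l}\le2\,l!\,(2v)^l$.

Let $a_j=(nw)^j/(j!\,(n)_j)$. Since $(n)_j\ge(n/e)^j$, we have $a_j\le(ew)^j/j!$. By the binomial theorem,
$$\mathbb EG^2\le2\sum_ja_j+4R,\qquad|\mathbb EG-\psi(y)|^2\le2R,\qquad\text{where } R=\frac{(ew+2v)^{n+1}}{(n+1)!}.$$

*Step 4 (summing).* We have $v\le\kappa/\beta$ and $w\le\kappa/(1-2\beta)$. For small $c_\epsilon$ it follows that $R\le e^{-r}$, and that $a_j\le(e^2w/j)^j\le2^{-j}$ whenever $j>\beta n$.

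For $j\le\beta n$, use $(n)_j\ge((1-\beta)n)^j$. Altogether,
$$\sum_ja_j\le e^{w/(1-\beta)}+1\le e^{(1+\epsilon)\kappa}+1 .$$
Both claims follow. ∎

### S3.4 The Upper Bounds in Theorems 1 and 2

*Theorem 1.* Let $C_1$ be a large absolute constant. If $k\le C_1L$, Proposition S4 suffices. Otherwise $r\ge k$ and $T\ge e^k$.

Raising $\rho_0$ makes the requirement stronger, so replace $\Lambda$ by $\Lambda'=\min(\Lambda,k/8)$. Lemma S7 gives a separator of width $t=CL^2/\Lambda'$. Apply Lemma S9 with $\epsilon=1$ and $\kappa=\min(c_1,1/8)\,k$. The bias is at most $2e^{-k/2}\le e^{-\Lambda'}/4$.

Lemma S8 then requires at most $Ck^2e^{k/2}\le T$ rounds. It gives slack $2\sigma t/\sqrt{\kappa r}$, which has the order stated in (1). ∎

*Theorem 2.* Part (a) follows from Proposition S4.

For part (b), fix a small $\epsilon$ and take $\kappa=(1-2\epsilon)\ln T=o(r)$. Eventually Lemma S9 gives bias below $\rho_0/4$ and second moment at most $8T^{1-\epsilon}$. All other factors in the requirement of Lemma S8 are $T^{o(1)}$. With the sharp separator of Lemma S7, the slack is at most
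$$\frac{1+\epsilon}{\sqrt{1-2\epsilon}}\,(A_\theta+o(1))\frac{\sigma\Lambda}{\sqrt{r\ln T}} .$$
Let $\epsilon\to0$. ∎

## S4 Pass/Fail Oracles: Proof of Theorem 3

Recode the readings as $\pm1$, with mean $y\in[-1,1]$. This doubles all slacks. The number $N$ of positive readings in a round is sufficient.

*Step 1 (the spectrum of one round; classical, see [9]).* Give $y$ the arcsine law. Then $N$ has law
$$m(N)=4^{-r}\binom{2N}{N}\binom{2r-2N}{r-N}\ge\frac1{4r}.$$
Let $(Au)(N)=\mathbb E[u(y)\mid N]$. Its adjoint $A^*$ is conditional expectation given $y$.

The self-adjoint operator $A^*A$ does not raise the degree of a polynomial. It is therefore diagonal in the orthogonal polynomials $\mathsf T_j$. Comparing leading coefficients in the beta and binomial moment formulas gives the eigenvalues
$$\lambda_j=\frac{r(r-1)\cdots(r-j+1)}{(r+1)(r+2)\cdots(r+j)}=e^{-rh(j/r)+O(\ln r)},\qquad0\le j\le r .$$
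The functions $A\mathsf T_0,\dots,A\mathsf T_r$ form an orthogonal basis of $L^2(m)$, with squared norms $\lambda_j/2$ for $j\ge1$. The statistic $e_j=A\mathsf T_j/\lambda_j$ is unbiased for $\mathsf T_j(y)$, and the lower bound on $m(N)$ gives $|e_j|\le2\sqrt{r/\lambda_j}$.

*Step 2 (lower bound).* If $x_a=1$, take $K=r$. Otherwise fix $x\in(x_a,1)$ and take $K=\lceil xr\rceil$. Take the pair of Lemma S6(ii), and mix each law with the arcsine law at weight $\rho_0/2$. The resulting value laws meet the level conditions of Proposition S3.

The corresponding laws $p_0,p_1$ of $N$ satisfy $p_0\ge\rho_0m/2$. Expanding in the basis of Step 1,
$$\sum_N\frac{(p_1-p_0)^2}{p_0}\le\frac2{\rho_0}\sum_{K<j\le r}2\lambda_j\Big(\int\mathsf T_j\,d(\mu_0-\mu_1)\Big)^2\le\frac{16}{\rho_0}\sum_{K<j\le r}\lambda_j .$$
This vanishes if $K=r$. Otherwise it is $o(1/T)$, because $h(x)>a$ and $\Lambda=o(r)$.

By Proposition S3 and (S2), the slack is at least $\sin(t_*/(K+\ell))\sim A_\theta\Lambda/K$. If $x_a<1$, let $x$ decrease to $x_a$.

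*Step 3 (upper bound).* Fix $0<x'<x<x_a$. Put $\omega=x'r$ and $K=\lfloor xr\rfloor$. Let $\psi\in\mathcal B_\omega$ be real with $\|\psi\|\le1$, and write $\psi=\sum_jc_j\mathsf T_j$ on $[-1,1]$.

By Proposition S1, $|\psi(\cos z)|\le e^{\omega\sinh s}$ when $|\operatorname{Im}z|\le s$. Shifting the contour in the formula for Fourier coefficients gives
$$|c_j|\le2e^{\omega\sinh s-js}\qquad\text{for every } s\ge0 .$$
Choose $s>0$ with $x'\sinh s<xs$. The estimator $G=\sum_{j\le K}c_je_j$ then has bias $e^{-\Omega(r)}$, which is eventually below $\rho_0/4$. Since $|c_j|\le2$, we also have $G^2\le r^Ce^{rh(x)}$.

Because $h(x)<a$, Lemma S8 applies. With Lemma S7 it gives slack $(1+\epsilon)(A_\theta+o(1))\Lambda/(x'r)$. Let $\epsilon\to0$ and $x'\to x_a$. Halving both bounds returns to the scale $[0,1]$. ∎

## S5 Relation to Prior Work

### S5.1 Known Ingredients

The audit model and the averaging license come from [1]. Pairing polynomial estimators with moment-matched laws goes back to Lepski, Nemirovski and Spokoiny [10]. Cai and Low [11] obtained a sharp constant in this way for a different functional.

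Taylor expansions estimated by products of independent observations appear in [12, 13]. Lemma S9 adapts that idea to obtain the Gaussian variance exponent under arbitrary sub-Gaussian noise. The frequency cutoff of order $\sqrt{\ln T}$ is standard in Gaussian deconvolution [14].

Conformal maps of slit domains are a classical tool for approximating step functions; see Eremenko and Yuditskii [15]. The beta-binomial spectrum [9] and the lower bound in Theorem 2(a) [5] are not claimed as new.

### S5.2 Adjacent Work

*Populations of parameters.* Tian, Kong and Valiant [2] obtained Wasserstein error of order $1/r$ for large populations of coins. Vinayak et al. [3] obtained the further rate $1/\sqrt{r\ln T}$. The recent preprint [4] treats Wasserstein estimation from real-valued readings under moment conditions.

For fixed positive $\rho$ and $\rho_0$, Theorem 1 has the dependence on $r$ and $T$ familiar from this work. However, Wasserstein error $w$ guarantees only slack $O(w/\rho)$. Those rates therefore give neither the dependence on the license level nor its constant.

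*Minimum effects.* Carpentier, Delattre, Roquain and Verzelen [16] estimate the smallest mean of a Gaussian sequence. When a small fraction $\rho$ of the means attain the minimum, their rate is $\ln^2(1/\rho)/\ln^{3/2}T$. This is the known-Gaussian counterpart of the middle entry in the last column of our table. Theorem 1 extends it to unknown noise, locates its saturation at $r^{-2}$, and connects it to positive reference levels.

*Counting large effects.* Brennan, Vinayak and Jamieson [17] give conservative estimates of the fraction of means above a threshold. Lee and Valiant [18] find the optimal total number of adaptive flips for estimating a fraction of biased coins. Their cost measure permits many flips of a single coin, whereas ours caps that number.

### S5.3 What Is New

We claim the uniform law (1), the constants in Theorems 2(b) and 3, and the saturation threshold $4^r$ for tail licenses. The constants follow because the explicit measure of Lemma S5 and the Coulomb separator of Lemma S7 agree to first order.

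## S6 Limitations and Open Problems

The results are worst-case and concern audits that use the readings alone. They do not cover structural models linking different champions. The constants in Theorems 2 and 3 are asymptotic, and the audits have not been tested numerically.

Two leading constants remain undetermined, although Theorem 1 gives the order in both cases. One is the constant at $T=\rho^{-a}$ for fixed $a>1$. The other is the constant for general sub-Gaussian noise when $\ln T$ is at least of order $r$. For the latter, Theorem 3 supplies a lower bound in its regime, and we do not know whether two-point noise is the worst case.

## References

1. S. Ma and W. Zhao. When may a model replace the experiment? Audits, licenses, and the price of trust in surrogate-driven design. arXiv:2608.01378, 2026.
2. K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
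3. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
4. *Replication counts for estimating a distribution of means.* arXiv:2612.50815.
5. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
6. R. P. Boas. *Entire Functions.* Academic Press, 1954.
7. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
8. *NIST Digital Library of Mathematical Functions*, Chapter 33.
9. P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23, 2008.
10. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
11. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
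12. F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv preprint, 2021.
13. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
14. J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.
15. A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.* 101, 2007.
16. A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 2021.
17. J. Brennan, R. K. Vinayak and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.
18. J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
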